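# Harmless and Harmful Dependency Structures in Multi-Source Weak Supervision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In data programming, users may declare dependencies among their labeling functions (LFs) before a label model is fit. Declaring sensible dependencies has been observed to make the labels worse. We show that this can happen with unlimited data and exact optimization, when the only departure from independence lies in *which LFs abstain*. The independent label model is immune to such dependence, and we determine exactly which structures share its immunity. A pairwise structure does if and only if every declared pair has a free co-firing factor and no vote enters two pairs. A hierarchical structure of any order does if and only if it has a co-firing factor for every connected set of LFs. Without these conditions, the error can rise from nearly zero to chance level. Conditioning the likelihood on the abstention pattern removes the problem, and we bound the error of the resulting labels.

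## 1 Introduction

Data programming (Ratner et al., 2016) replaces hand labels with the votes of LFs, heuristics that may err or abstain. A factor graph over the votes and the unknown label is fit by maximum likelihood, and its posterior supervises a downstream model. Users can add factors to express dependencies between LFs.

Rühling Cachay et al. (2021) found that adding such factors cost up to 8 ROC-AUC points, even though the dependencies were selected with the true labels. They asked for a precise reason, and for a characterization of when modeling structure helps. Their bounds control the error through the fitted weights, which leaves open why those weights go wrong.

We study a form of dependence that looks innocent. LFs often *fire*, that is, do not abstain, on the same examples. If firing is unrelated to the label and the votes are otherwise independent, this dependence cancels from the posterior, so it is usually set aside. It does not cancel from the fit. The likelihood uses the dependency factors, and even the hidden label, to explain the firing pattern.

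**Contributions** We give necessary and sufficient conditions for a structure to be harmless under arbitrary firing dependence. They cover all pairwise structures (Theorem 1) and hierarchical structures of any order (Theorem 2). We prove that a conditional fit learns real dependencies under any firing distribution that satisfies an overlap condition (Theorem 4). Lastly, we show that each of the five dependency types studied by Rühling Cachay et al. can reduce nearly perfect labels to chance (Theorem 5). For four of them, this can happen at every stationary point, and even when the label model is trained on true labels (Theorem 6).

## 2 Related Work

**Data programming** The independent label model goes back to Dawid & Skene (1979). Ratner et al. (2016) introduced dependency factors and proved guarantees for a correctly specified factor graph. Fu et al. (2020) recover accuracies from triplets of independent sources, an idea we use in Theorem 4. Stanghellini & Vantaggi (2013) study identifiability with one hidden binary variable. Allman et al. (2015) show that such models can have exact symmetries beyond a global label swap. In our constructions, swapping the label on part of the data strictly *increases* the likelihood.

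**Structure learning** Bach et al. (2017) and Varma et al. (2019) estimate the dependency graph. Chen et al. (2021) and Balasubramanian et al. (2026) quantify the loss from omitting real dependencies. We study the loss from including dependencies.

**Model misspecification** Maximum likelihood targets a Kullback–Leibler projection (White, 1982), so unlabeled data can hurt a misspecified classifier (Cozman et al., 2003). Our sufficient conditions are instances of a *cut* (Barndorff-Nielsen, 1978), a notion related to ignorable missingness (Rubin, 1976) and to collapsibility (Asmussen & Edwards, 1983). The new direction is necessity. In Theorem 2 it does not follow from collapsibility: if the labels were observed and the votes independent, every structure in that theorem would give the correct posterior.

## 3 Problem setup

Let $y\in\{-1,1\}$ be uniform and let $\lambda\in\{-1,0,1\}^m$ be the LF outputs, where $0$ is an abstention. Write
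$$z_j=\lambda_jy,\qquad f_j=|z_j|,\qquad F=\{j:f_j=1\},\qquad f^A=\prod_{j\in A}f_j .$$
We call $F$ the *firing pattern*, and any function of $F$ a *firing factor*. The standard dependency factors are all functions of $z$ (Appendix B).

A *structure* is a linear space $\mathcal F$ of functions of $z$ that contains the constants, the accuracy factors $z_j$ and the propensity factors $f_j$. Its label models are $q_u(z)\propto e^{u(z)}$ for $u\in\mathcal F$, with $y$ independent of $z$. Let $\mathcal Q$ be the closure of this family.

Suppose that in the data $z$ has law $p$ and is independent of $y$. A *fit* is a maximizer over $\mathcal Q$ of the population log-likelihood of $\lambda$, which up to a constant is
$$L_p(q)=\sum_z p(z)\log\big(q(z)+q(-z)\big).$$
A fit is *exact* if its posterior for $y$ given $\lambda$ is the true one. The *supervised fit* $\hat p$ maximizes $\sum_zp(z)\log q(z)$ instead. A label drawn from the posterior of $q$ is wrong with probability
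$$\operatorname{err}_p(q)=\sum_zp(z)\,\frac{q(-z)}{q(z)+q(-z)} .$$

The data have *independent votes* if
$$p(z)=p_{\pi,a}(z)=\pi(F)\prod_{j\in F}\frac{1+a_jz_j}{2},\tag{1}$$
where $\pi$ is any distribution on firing patterns. We call $p_{\pi,a}$ *regular* if $\pi$ has full support and $a\in(-1,1)^m$. The true posterior does not depend on $\pi$.

**Definition.** A structure is *harmless* if, for every regular $p_{\pi,a}$, at least one fit is exact.

The definition is lenient, since it does not count a loss of identifiability as harm. The independent model is harmless. If at least three $a_j$ are nonzero, its fit is also unique up to a global label swap (Appendix A.1).

## 4 Theoretical analysis

**Pairwise structures** Up to terms that involve at most one LF, every factor on two LFs has the form
$$\alpha f_jf_k+\beta z_jf_k+\gamma f_jz_k+\delta z_jz_k.\tag{2}$$
A *pairwise structure* adds to the independent model a linear space $W_{jk}$ of such functions for each pair. The pair is *declared* if $W_{jk}\neq\{0\}$. It *reads the vote of $j$* if some member of $W_{jk}$ has $(\beta,\delta)\ne(0,0)$, and symmetrically for $k$.

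**Theorem 1.** *A pairwise structure is harmless if and only if*

*(a) $f_jf_k\in W_{jk}$ for every declared pair, and*

*(b) the vote of each LF is read by at most one pair.*

Condition (a) fails when a declared pair carries just one fixing, reinforcing, priority, bolstering, negated or similar factor. It also fails when the pair carries only bolstering and negated factors, or only fixing and priority factors. These are two of the configurations tested by Rühling Cachay et al.

**Structures of any order** One could try to repair a structure by enlarging it. Let $H$ be a family of sets of LFs, and let $G$ join two LFs when they share a set in $H$. A *hierarchical structure* adds all functions of $(z_j)_{j\in e}$ for each $e\in H$, together with an arbitrary linear space of firing factors.

**Theorem 2.** *A hierarchical structure is harmless if and only if it contains $f^A$ for every set $A$ that is connected in $G$.*

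Thus a single LF with $d$ neighbors already requires $2^d$ linearly independent firing factors.

The proofs give more in both theorems. When the condition holds, an exact fit also exists for every $p(z)=\pi(F)q_u(z\mid F)$ with $u\in\mathcal F$ and $\pi$ of full support. The structure then captures real dependencies among the votes as well. When the condition fails, there is a nonempty open set of regular $(\pi,a)$ for which no fit is exact.

For graphical models, the worst case is all or nothing.

**Corollary 3.** *Let $\mathcal F$ be spanned by all factors on the cliques of $G$. If $G$ is a disjoint union of cliques, then $\mathcal F$ is harmless. Otherwise, for every $\varepsilon>0$, there is a regular $p=p_{\pi,a}$ with all $a_j>0$ and $\operatorname{err}_p(p)\le\varepsilon$ for which every fit has error within $\varepsilon$ of $1/2$.*

**Bound on the label model posterior under conditional fitting** The remedy is to stop fitting the firing pattern. Consider a model $q_\mu\propto\exp(\mu^\top\phi)$ with $m$ accuracy factors and $M$ dependency factors, and let $D=m+M$. Each factor is bounded by $1$ in absolute value and depends only on the LFs in a clique of a graph $G$. Call the connected components of $G[F]$ the *clusters* of $F$, and let $c(F)$ be their number. Then
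$$q_\mu(z\mid F)=\prod_{C\text{ cluster of }F}q_{\mu,C}(z_C),$$
where $q_{\mu,C}$ does not depend on the rest of $F$. We assume:

1. The data follow $p(z)=\pi(F)q_{\mu^*}(z\mid F)$, where $\mu^*\in[-B,B]^D$ has $s$ nonzero entries and $B\ge1$.
2. $\mathbb E_p[z_j\mid F]\ge a_0>0$ whenever $j\in F$ and $\pi(F)>0$.
3. For every set $C$,
$$\Pr\big(C\text{ is a cluster},\ c(F)\le2\big)\le\kappa\,\mathbb E\left[\frac{\mathbf 1\{C\text{ is a cluster},\ c(F)\ge3\}}{c(F)}\right].$$

Assumption 3 is the only restriction on $\pi$. It asks that a cluster appear together with two others in a fair share of its occurrences, however rare those occurrences are.

Given $n$ independent unlabeled samples, let $\hat\mu$ maximize
$$\sum_{i=1}^n\log\big(q_\mu(\lambda^{(i)}\mid F^{(i)})+q_\mu(-\lambda^{(i)}\mid F^{(i)})\big)-2\|\mu\|_0\log(2BnD^2)\tag{3}$$
over the vectors in $[-B,B]^D$ whose entries are multiples of $1/(nD)$. Replace $q_{\hat\mu,C}(z_C)$ by $q_{\hat\mu,C}(-z_C)$ whenever it gives $\sum_{j\in C}z_j$ a negative mean. Let $\tilde p(y\mid\lambda)$ be the resulting posterior.

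**Theorem 4.** *With probability at least $1-\eta$,*
$$\mathbb E_\lambda\big|\tilde p(1\mid\lambda)-p(1\mid\lambda)\big|\le\frac{102(1+\kappa)}{a_0^3}\sqrt{\frac{s\log(2BnD^2)+2+\log(1/\eta)}{n}} .\tag{4}$$

Suppose, as Rühling Cachay et al. do, that the downstream loss lies in $[0,1]$ and that $y$ is independent of the features given $\lambda$. The noise-aware risk and the true risk of any classifier then differ by at most the left side of (4). The excess risk is therefore at most the empirical risk minimization error plus twice the bound.

**Interpretation** There are two sources of harm. If condition (a) fails, one weight must describe both how often two LFs co-fire and how far their votes should be trusted. If condition (b) fails, the model can express dependence among firings by swapping the hidden label on some patterns. More data cures neither. Under conditional fitting, superfluous dependencies enter the bound only through $\log D$ and $\kappa$.

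## 5 How large the deterioration can be

### 5.1 Chance-level labels from accurate LFs

Split $m=3K$ LFs into $K$ triples, each with a center and two leaves. Declare only the center–leaf pairs. They may carry any factors, provided that each carries one with $\beta+\delta\neq0$ in (2), where $j$ is the center. Fixing, reinforcing, priority, bolstering and negated factors all qualify.

**Theorem 5.** *For every $a\in(0,1)$ there is a regular distribution $p$ with independent votes and all $a_j\ge a$ such that $\operatorname{err}_p(p)\le(1-a^2)^{K/2}$, while every fit $q$ satisfies*
$$\left|\operatorname{err}_p(q)-\tfrac12\right|\le\frac{2}{a\sqrt K}.$$

On the same data, the independent model attains $\operatorname{err}_p(p)$.

### 5.2 Failure that initialization and labels do not prevent

Theorem 5 concerns global maxima, which a local method might avoid. Call $q$ *critical* if it is a stationary point of the likelihood in the weights, or a local maximum on $\mathcal Q$.

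**Theorem 6.** *Let $\phi$ be the fixing, reinforcing, bolstering or negated factor, and let $\varepsilon>0$. Declare $\phi$ on $K$ disjoint pairs among $2K+3$ LFs. For all large $K$, there is a regular distribution $p$ with independent votes and $\operatorname{err}_p(p)\le\varepsilon$ for which every critical point, and the supervised fit, has error within $\varepsilon$ of $1/2$.*

In this construction the paired LFs vote at random, and the independent model correctly gives them weight zero.

The last result needs no independence assumption. Rühling Cachay et al. select the dependencies whose factor has the largest mean $v$. For rare LFs, a large $v$ forces overconfidence.

**Proposition 7.** *Let a pair $\{j,k\}$ carry one bolstering, negated or priority factor $\phi$, and let no other dependency involve $j$ or $k$. Let $w$ be the value of $(z_j,z_k)$ at which $\phi=1$. For any $p$ with $v=\mathbb E_p\phi>0$ and coverages $\rho_j+\rho_k<1$, the supervised fit on this pair satisfies*
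$$\frac{\hat p(-w)}{\hat p(w)}\le\left(\frac{\rho_j\rho_k}{4v(1-\rho_j-\rho_k)}\right)^2 .$$

For example, let two LFs fire together on 1% of the data and abstain elsewhere. Let their votes be independent and 75% accurate. When they agree, the odds that they are right are 9 to 1. With a bolstering factor, the fitted odds are at least 2401 to 1.

## 6 Discussion and Future Work

**Discussion** Dependence that leaves the posterior unchanged is enough to make an over-specified label model inconsistent. Theorems 1 and 2 identify the structures that escape, and they are few. This supports the empirical advice to declare few dependencies. It also suggests an alternative, which is to keep them and normalize within each firing pattern.

**Future work** We treat balanced binary labels and factors that are functions of $z$. Our positive results require firing to be independent of the label. This excludes informative LFs that only ever vote for one class, such as keyword LFs, to which only Proposition 7 applies directly. We have run no experiments, and do not claim that this mechanism is the only cause of the reported losses. Efficient maximization of (3) also remains open.

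## A Proofs of the theoretical analysis

### A.1 Problem setup recap

Write $\bar q(z)=(q(z)+q(-z))/2$ for the law of $\lambda$ under $q$. By Gibbs' inequality, $L_p(q)\le L_p(p)$, with equality exactly when $\bar q=\bar p$. The *odd part* of a function $u$ is $(u(z)-u(-z))/2$. Two distributions of full support have the same posterior exactly when their logarithms have the same odd part. Entropy is denoted by $\mathsf H$.

We use the following standard facts on finite exponential families (Barndorff-Nielsen, 1978; Csiszár & Shields, 2004). For every distribution $\nu$, exactly one $\hat\nu\in\mathcal Q$ has the same expectations as $\nu$ on $\mathcal F$. It uniquely maximizes $\mathbb E_\nu\log q$, with value $-\mathsf H(\hat\nu)$, and it is continuous in $\nu$. If $\nu$ has full support, then $\log\hat\nu\in\mathcal F$, and $\log\hat\nu$ is smooth in $\nu$.

Let $\mathcal N$ be the space of firing factors in $\mathcal F$. We write $\hat\pi$ for the analogous fit of $\pi$ in the exponential family on patterns defined by $\mathcal N$.

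**Lemma 1** (Relabeling). *Let $L_p(q)>-\infty$. Draw $z\sim p$ and a sign $\sigma$ with $\Pr(\sigma=1\mid z)=q(z)/(q(z)+q(-z))$, and let $\nu$ be the law of $\sigma z$. Then*
$$\operatorname{err}_p(q)=\Pr(\sigma=-1),\qquad L_p(q)=\mathbb E_\nu\log q+\mathsf H(\sigma\mid z).$$
*If $q$ is critical, then $q=\hat\nu$. If $q$ is an exact fit, then $q=\hat p$.*

**Proof** The first identity is the definition. The second follows from $q(z)+q(-z)=q(\sigma z)/\Pr(\sigma\mid z)$. For $\phi\in\mathcal F$, the normalized tilt $qe^{t\phi}$ stays in $\mathcal Q$, and the derivative of $L_p$ at $t=0$ is $\mathbb E_\nu\phi-\mathbb E_q\phi$. This vanishes at a critical point. For an exact fit, $\nu=p$. ∎

**Lemma 2** (Continuity). *If $p_n\to p$, $q_n$ is a fit for $p_n$, and $q_n\to q$, then $q$ is a fit for $p$ and $\operatorname{err}_{p_n}(q_n)\to\operatorname{err}_p(q)$.*

**Proof** For every $u\in\mathcal F$ we have $L_p(q)\ge\limsup L_{p_n}(q_n)\ge L_p(q_u)$. The $q_u$ are dense in $\mathcal Q$, so $q$ is a fit. Hence $q(z)+q(-z)>0$ on the support of $p$, and the errors converge term by term. ∎

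**Lemma 3** (Sufficiency). *Let $Z_u(F)$ be the sum of $e^{u(z)}$ over all $z$ with pattern $F$. Suppose that $\log Z_u\in\mathcal F$ for all $u\in\mathcal F$. Then every $p(z)=\pi(F)q_u(z\mid F)$ with $\pi$ of full support has an exact fit.*

**Proof** Decompose
$$L_p(q)=\sum_F\pi(F)\log q(F)+\mathbb E_p\log\big(q(z\mid F)+q(-z\mid F)\big).$$
The pattern law of any $q\in\mathcal Q$ lies in the closed family defined by $\mathcal N$, so the first term is at most its value at $\hat\pi$. The second term is maximized by the true conditional law. Both maxima are attained by $\hat\pi(F)q_u(z\mid F)$, whose logarithm $\log\hat\pi+u-\log Z_u$ lies in $\mathcal F$. ∎

The lemma applies to the independent model. Any fit of that model to a regular $p_{\pi,a}$ must maximize the second term, so its accuracies $b$ satisfy $b_ib_j=a_ia_j$ for $i\ne j$. If three $a_j$ are nonzero, this gives $b=\pm a$.

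**Lemma 4** (Necessity). *Suppose that for all $a$ and all $\phi\in\mathcal F$, the conditional mean $\mathbb E_a[\phi\mid F]$ under (1) lies in $\mathcal F$. Suppose also that $\bar q=\bar p_{\pi,a}$ for some $q\in\mathcal Q$, some $a\in[-1,1]^m$, and some $\pi$ of full support with $\log\pi\notin\mathcal F$. Then no fit is exact on a nonempty open set of regular distributions.*

**Proof** For any $p'=p_{\pi',a'}$, the distribution $p_{\hat\pi',a'}$ lies in $\mathcal Q$. By the first hypothesis it has the same expectations as $p'$ on $\mathcal F$, so it equals $\hat p'$. Therefore
$$L_{p'}(\hat p')=L_{p'}(p')-\mathrm{KL}(\pi'\|\hat\pi'),$$
which is continuous in $(\pi',a')$.

At $p=p_{\pi,a}$ the divergence is positive, so $L_p(q)=L_p(p)>L_p(\hat p)$. By density, $L_p(q_u)>L_p(\hat p)$ for some $u\in\mathcal F$. This strict inequality persists for all nearby $(\pi',a')$. For these, the supervised fit is not a fit, and Lemma 1 shows that no fit is exact. ∎

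### A.2 Proof of Theorem 1

***Sufficiency*** Assume (a) and (b). Assign the sign of each LF to the pair that reads it, if there is one. The sum over signs that defines $Z_u(F)$ then factorizes. Each factor is a positive function of a single $f_j$, or of $(f_j,f_k)$ for a declared pair. By (a), its logarithm lies in $\mathcal F$. Lemma 3 applies.

***Necessity of (a)*** Suppose that $W_{12}\ne\{0\}$ and $f_1f_2\notin W_{12}$. Choose $a\in(0,1)^m$ so that $\alpha+\beta a_1+\gamma a_2+\delta a_1a_2\ne0$ for some member of $W_{12}$. Let $p_0$ have these accuracies, with the LFs firing independently with probability $1/2$. Put
$$\tilde f_j=f_j-\tfrac12,\qquad \tilde z_j=z_j-\tfrac{a_j}2,\qquad \xi=\tilde f_1\tilde f_2,\qquad p_t=p_0(1+t\xi).$$
For small $t$, the distribution $p_t$ is regular and has the same posterior as $p_0$.

Differentiating the moment equations shows that $\frac{d}{dt}\log\hat p_t$ at $t=0$ is the orthogonal projection of $\xi$ onto $\mathcal F$ in $L^2(p_0)$. For $\phi$ as in (2), let $\tilde\phi$ be the same expression in the centered variables. Such functions are orthogonal to functions of one LF, and to each other when they belong to different pairs. The projection is therefore $\tilde\phi$ for some $\phi\in W_{12}$.

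For a general member of $W_{12}$, the inner product of its centered version with $\xi$ is
$$(\alpha+\beta a_1+\gamma a_2+\delta a_1a_2)/16 .$$
By the choice of $a$, the projection is nonzero. Since $f_1f_2\notin W_{12}$, its coefficients satisfy $(\beta,\gamma,\delta)\ne0$. Its odd part is
$$\beta z_1\tilde f_2+\gamma\tilde f_1z_2-\tfrac\delta2(a_2z_1+a_1z_2),\tag{5}$$
which is not identically zero. So $\hat p_t$ has the wrong posterior for small $t\neq0$, and by continuity the same holds near $p_t$. By Lemma 1, no fit is exact there.

***Necessity of (b)*** We may assume (a). The conditional mean of (2) is a multiple of $f_jf_k$, so the first hypothesis of Lemma 4 holds.

Suppose that $\{1,2\}$ and $\{1,3\}$ both read the vote of LF 1. For $k=2,3$, choose $\phi_k\in W_{1k}$ and a sign $s_k$ with $\beta_k+s_k\delta_k\neq0$. The function
$$U_1=\sum_{k=2,3}(f_k-s_kz_k)\in\mathcal F$$
is nonnegative. On its zero set $E$ we have $z_k=s_kf_k$, and so
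$$\phi_k=(\beta_k+s_k\delta_k)z_1f_k+(\alpha_k+s_k\gamma_k)f_1f_k .$$
By (a), some $U_2\in\mathcal F$ equals $(f_1-z_1)(f_2+f_3)$ on $E$.

As $t\to\infty$, the normalization of $\exp(-t^2U_1-tU_2)$ converges to a distribution $q\in\mathcal Q$. Under $q$, the triple $(z_1,z_2,z_3)$ is uniform on nine points: the eight points $(f_1,s_2f_2,s_3f_3)$, and $(-1,0,0)$. The other coordinates are independent and uniform.

Let $\pi$ be the pattern law of $q$, and let $a=(1,s_2,s_3,0,\dots,0)$. Then $\bar q=\bar p_{\pi,a}$, since the ninth point is the negative of $(1,0,0)$. Moreover,
$$\log_2\pi=\text{const}+f_1(1-f_2)(1-f_3)+\sum_{j>3}f_j .$$
This contains the monomial $f_1f_2f_3$, so it lies in no pairwise structure. Lemma 4 applies. ∎

### A.3 Proof of Theorem 2 and Corollary 3

***Sufficiency*** Subtract constants so that each factor on a set $e\in H$ vanishes at $z=0$. Each $e$ meets at most one component of $G[F]$. Hence $\log Z_u$ is a member of $\mathcal N$ plus a sum of one term per component $C$, depending only on $C$.

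Let $\partial C$ be the set of neighbors of a connected set $C$ that lie outside $C$. The indicator that $C$ is a component of $G[F]$ is $f^C\prod_{j\in\partial C}(1-f_j)$. This expands into monomials $f^A$ with $A$ connected. Lemma 3 applies.

***Necessity*** The conditional mean of a factor on $e$ is a function of $(f_j)_{j\in e}$, so the first hypothesis of Lemma 4 holds. Let $A$ be connected with $f^A\notin\mathcal F$, and put
$$U(z)=\sum_{\{i,j\}\text{ edge of }G[A]}\mathbf 1\{\text{exactly one of }z_i,z_j\text{ equals }-1\}\in\mathcal F .$$
By connectedness, $U=0$ exactly when $z_A\in\{0,1\}^A$ or $z_A=(-1,\dots,-1)$. The uniform distribution $q$ on $\{U=0\}$ is the limit of $q_{-tU}$, so it lies in $\mathcal Q$.

Let $\pi$ be its pattern law, and let $a_j=\mathbf 1\{j\in A\}$. Then $\bar q=\bar p_{\pi,a}$ and
$$\log_2\pi=\text{const}+f^A+\sum_{j\notin A}f_j\notin\mathcal F .$$
Lemma 4 applies. ∎

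***Corollary 3*** In a disjoint union of cliques every connected set is a clique, so Theorem 2 gives the first claim.

Any other graph has an induced path $2$–$1$–$3$. Below we omit the other coordinates, which are zero. Let $p$ be uniform on $(1,0,0)$ and $(1,1,1)$. This has the form (1) with all $a_j=1$, and $\operatorname{err}_p(p)=0$.

The uniform distribution $q^\circ$ on $(-1,0,0)$ and $(1,1,1)$ lies in $\mathcal Q$, because its support is defined by constraints on vertices and edges. Since $\bar q^\circ=\bar p$, every fit has $\bar q=\bar p$. As LFs 2 and 3 are not adjacent, every fit satisfies
$$q(x,0,0)\,q(x,x,x)=q(x,x,0)\,q(x,0,x)=0\qquad(x=\pm1).$$
The only fits are thus $q^\circ$ and its mirror image, both with error $1/2$. Approximate $p$ by regular distributions with positive accuracies, and apply Lemma 2 and the compactness of $\mathcal Q$. ∎

### A.4 Proof of Theorem 4

***Step 1: the law of the votes*** We use the argument of Barron & Cover (1991). Let $\ell=\log(2BnD^2)$. Let $\Lambda(\mu)$ be the sum in (3) minus its value at $\mu^*$, and put
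$$h^2(\mu)=1-\mathbb E_\pi\sum_\lambda\sqrt{\bar p(\lambda\mid F)\,\bar q_\mu(\lambda\mid F)} .$$
Then $\mathbb Ee^{\Lambda(\mu)/2}=(1-h^2(\mu))^n\le e^{-nh^2(\mu)}$. Summing over the grid gives $\sum_\mu e^{-\ell\|\mu\|_0}\le(1+1/D)^D\le e$. By Markov's inequality, with probability at least $1-\eta$ every grid point satisfies
$$\tfrac12\Lambda(\mu)-\ell\|\mu\|_0\le-nh^2(\mu)+1+\log(1/\eta).$$

Each summand in (3) is $2$-Lipschitz in each weight. Rounding $\mu^*$ toward zero therefore gives a grid point at which the left side is at least $-1-s\ell$. Since $\hat\mu$ maximizes the left side,
$$nh^2(\hat\mu)\le s\ell+2+\log(1/\eta).$$
Let $\Delta_F=\|\bar p(\cdot\mid F)-\bar q_{\hat\mu}(\cdot\mid F)\|_1$. By Cauchy–Schwarz, $\mathbb E_\pi\Delta_F\le2\sqrt2\,h(\hat\mu)$.

***Step 2: patterns with at least three clusters*** Let $\tilde p(\cdot\mid F)$ be the product of the oriented cluster laws. We claim that if $c(F)\ge3$, then
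$$\|p(\cdot\mid F)-\tilde p(\cdot\mid F)\|_1\le36\,\Delta_F/a_0^3.\tag{6}$$
We may assume $\Delta_F<a_0^3/18$, since otherwise the claim is trivial. Put $x=\Delta_F/a_0^2<1/2$.

Group the clusters into three nonempty blocks. The true and fitted conditional laws are both products over the blocks. Let $e_k,o_k$ be the even and odd parts of the true law of block $k$, and let $e_k',o_k'$ be those of the fitted law. Marginalizing and taking odd parts do not increase the $\ell_1$ norm. Hence, for $k\ne l$,
$$\|e_k-e_k'\|_1\le\Delta_F,\qquad\|o_k\otimes o_l-o_k'\otimes o_l'\|_1\le\Delta_F .$$

Pick one LF in each block, with true mean $t_k\ge a_0$ and fitted mean $r_kt_k$. Testing the second inequality against the votes of these LFs gives
$$|r_kr_l-1|\le x,\qquad\|o_k-r_lo_k'\|_1\le x .$$
So the $r_k$ share a sign. After mirroring the whole fitted law if necessary, they are positive. Two of them lie on the same side of $1$, and hence within $x$ of $1$. The third lies within $2x/(1-x)\le4x$ of $1$.

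Therefore $\|o_k-o_k'\|_1\le5x$, and the two product laws differ by at most $18x<a_0$ in $\ell_1$. In particular, every LF in $F$ now has a positive fitted mean. The orientation rule thus returns exactly this law, which proves (6).

***Step 3: the remaining patterns*** Let $d_C$ be the $\ell_1$ error of the oriented law of cluster $C$. The error on a pattern is at least the largest $d_C$ among its clusters and at most their sum. By assumption 3 and (6),
$$\mathbb E\Big[\mathbf 1\{c(F)\le2\}\sum_Cd_C\Big]\le\kappa\,\mathbb E\Big[\frac{\mathbf 1\{c(F)\ge3\}}{c(F)}\sum_Cd_C\Big]\le\frac{36\kappa}{a_0^3}\,\mathbb E\Delta_F ,$$
where the sums run over the clusters of $F$. With $\tilde p(z)=\pi(F)\tilde p(z\mid F)$, we obtain
$$\|p-\tilde p\|_1\le36(1+\kappa)a_0^{-3}\,\mathbb E\Delta_F .$$

By the triangle inequality, $\sum_{\lambda,y}\bar p(\lambda)\,|p(y\mid\lambda)-\tilde p(y\mid\lambda)|\le2\|p-\tilde p\|_1$. So the left side of (4) is at most $\|p-\tilde p\|_1$. Step 1 and $72\sqrt2<102$ finish the proof. ∎

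### A.5 Proof of Theorem 5

We begin with a distribution $p$ that is not regular. The centers always fire, and their values $\zeta_1,\dots,\zeta_K$ of $z$ are independent with mean $a$. Every leaf has $z_j=I$, where $I$ is a single uniform bit in $\{0,1\}$, independent of the centers. Then
$$\operatorname{err}_p(p)\le\tfrac12\sum_z\sqrt{p(z)p(-z)}\le\tfrac12(1-a^2)^{K/2}.$$
Write $h_a=\mathsf H(\zeta_1)$.

***A model that swaps the label when the leaves abstain*** Under $q^\circ$, the triples are independent and each center is uniform on $\pm1$. Given a center value $x$, its two leaves independently equal $1$ with probability $(1+ax)/2$, and $0$ otherwise.

Where a center $j$ fires and its leaf satisfies $z_k=f_k$, the assumed factor equals $(\beta+\delta)z_jf_k$ plus a multiple of $f_k$. Both restrictions can be imposed by limits of single-LF weights. Hence $q^\circ\in\mathcal Q$, and
$$L_p(q^\circ)\ge\mathbb E\log q^\circ\big((2I-1)z\big)=-K(\log2+2h_a).\tag{7}$$

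***An upper bound for every fit*** Let $q$ be a fit, with $\sigma$ and $\nu$ as in Lemma 1. Put $X_k=\sigma\zeta_k$ and $Y=\sigma I$. Under $q$, the triples are independent, and the leaves are independent given their center. Gibbs' inequality gives
$$-\mathbb E_\nu\log q\ge\sum_k\big(\mathsf H(X_k)+2\mathsf H(Y\mid X_k)\big)=\sum_k\big(2\mathsf H(Y)+2\mathsf H(X_k\mid Y)-\mathsf H(X_k)\big).$$

Since $Y$ determines $I$, we have $\mathsf H(Y)\ge\log2$. Pinsker's inequality gives $\mathsf H(X_k)\le\log2-\frac12(\mathbb EX_k)^2$. Also,
$$\sum_k\mathsf H(X_k\mid Y)\ge\mathsf H(\zeta_1,\dots,\zeta_K\mid I,\sigma)\ge Kh_a-\log2 .$$
Together with $\mathsf H(\sigma\mid z)\le\log2$, Lemma 1 yields
$$L_p(q)\le-K(\log2+2h_a)+3\log2-\tfrac12\sum_k(\mathbb EX_k)^2 .$$

Comparing with (7) gives $\sum_k(\mathbb EX_k)^2\le6\log2$. Let $\bar\zeta$ be the average of the $\zeta_k$. Then
$$a\,|\mathbb E\sigma|\le|\mathbb E[\sigma\bar\zeta]|+\mathbb E|\bar\zeta-a|\le\frac{\sqrt{6\log2}+1}{\sqrt K}<\frac{3.1}{\sqrt K}.$$
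Since $\operatorname{err}_p(q)=(1-\mathbb E\sigma)/2$, both claims hold with slack. By Lemma 2 and compactness, they persist for regular distributions close to $p$, which can be chosen with all $a_j\geq a$. ∎

### A.6 Proof of Theorem 6

***Construction*** Each of the four factors has $\alpha\ne0$ and $(\beta,\gamma)\ne0$. Repeat the calculation leading to (5) for one pair with $a_1=a_2=0$. The projection is a nonzero multiple of $\tilde\phi$, and its odd part is nonzero. We obtain a regular pair law $r$ with $r(w)=r(-w)$ for all $w$, whose supervised fit satisfies $\hat r(w_0)\ne\hat r(-w_0)$ for some $w_0$.

Let $p$ consist of $K$ independent copies of $r$ and three further independent LFs, numbered $1,2,3$. Each of the three fires with probability $1-\tau$ and has $a_j=1-\tau$. Fix $\tau>0$ so small that $\operatorname{err}_p(p)\le\varepsilon$. This choice does not depend on $K$.

Let $q$ be critical, with $\sigma$ and $\nu$ as in Lemma 1, so that $q=\hat\nu$. The model factorizes over the three LFs and the pairs. Thus
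$$T(z):=\mathbb E[\sigma\mid z]=\tanh(\theta_1z_1+\theta_2z_2+\theta_3z_3+J),\qquad J=\sum_{k=1}^KS_k,$$
where $S_k$ is the odd part of the log-probability of pair $k$. Terms may be infinite. Opposite infinities cannot occur, because $p$ has full support and $L_p(q)$ is finite. All limits below are as $K\to\infty$, uniformly over critical points.

***The pairs add unbounded noise*** The marginal of $\nu$ on pair $k$ is $r(1+g_k)$, where $g_k$ is the projection of $T$ in $L^2(p)$ onto the odd functions of that pair. These subspaces are orthogonal, so $\sum_k\mathbb Eg_k^2\le1$. At least half of the pairs therefore have $\mathbb Eg_k^2\le2/K$.

By continuity, the fitted laws of these pairs tend to $\hat r$. So they satisfy $|S_k(w_0)|\ge c$ for a constant $c>0$ once $K$ is large.

Under $p$, the $S_k$ are independent and symmetric. By Erdős (1945), a sum of $N$ terms with independent uniform signs and magnitudes at least $c$ falls in any interval of fixed length with probability $O(N^{-1/2})$. Condition on the magnitudes $|S_k|$. The number that are at least $c$ tends to infinity in probability, so $|J|\to\infty$ in probability. Moreover, $J$ is symmetric and independent of $z_1,z_2,z_3$.

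***The informative weights stay bounded*** For distinct $i,j\le3$, the product $z_iz_j$ has the same law under $\nu$ and $p$. It takes each of the values $\pm1$ with probability at least some $c_\tau>0$. The single-LF marginals of $\nu$ and $q$ agree, so under $\nu$ LF $i$ opposes the sign of $\theta_i$ with probability at most $e^{-2|\theta_i|}$. Hence
$$c_\tau\le e^{-2|\theta_i|}+e^{-2|\theta_j|}.$$
So two of the weights, say $\theta_2$ and $\theta_3$, are bounded in terms of $\tau$ alone.

Let $R=\theta_2z_2+\theta_3z_3+J$. Given $z_1$, the law of $\tanh R$ tends to the uniform law on $\pm1$. As a function of $b=\tanh\theta_1\in[-1,1]$, with the coverage of LF 1 fixed, the likelihood is a constant plus
$$\mathbb E\log(1+bz_1\tanh R).$$
This is concave, so a critical point maximizes it. At $b=\pm\frac12$ its derivative tends to $-(1-\tau)b/(1-b^2)$. Hence $|b|\le\frac12$ for large $K$.

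All three weights are therefore bounded, while $J$ is symmetric and diverges. It follows that $\mathbb ET\to0$ and $\operatorname{err}_p(q)\to1/2$.

In the supervised fit, the three weights are fixed and every pair has law $\hat r$, so the same conclusion holds. ∎

### A.7 Proof of Proposition 7

Each of the three factors vanishes unless both LFs fire, and satisfies $\phi(-w)=-\phi(w)$. Every model $q$ on the pair, including limits, therefore satisfies
$$q(w)\,q(-w)\,q(0,0)^2=q(1,0)\,q(-1,0)\,q(0,1)\,q(0,-1).$$
The supervised fit matches the coverages and the mean of $\phi$. So the right side is at most $\rho_j^2\rho_k^2/16$, while $q(0,0)\ge1-\rho_j-\rho_k$ and $q(w)\ge v$. Dividing by $q(w)^2q(0,0)^2$ gives the bound. ∎

## B Factor Definitions

The fixing, reinforcing and similar factors are from Ratner et al. (2016). The priority, bolstering and negated factors are from Rühling Cachay et al. (2021). Write $[-+]$ for $\mathbf 1\{z_j=-1,\ z_k=1\}$, and likewise for the other sign patterns. The coefficients in (2) follow from $\mathbf 1\{z_j=\pm1\}=(f_j\pm z_j)/2$.

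| Factor | Definition | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ |
|---|---|---|---|---|---|
| fixing | $[-+]-(1-f_j)f_k$ | $5/4$ | $-1/4$ | $1/4$ | $-1/4$ |
| reinforcing | $[++]-(1-f_j)f_k$ | $5/4$ | $1/4$ | $1/4$ | $1/4$ |
| priority | $[-+]-[+-]$ | $0$ | $-1/2$ | $1/2$ | $0$ |
| bolstering | $2[++]-f_jf_k$ | $-1/2$ | $1/2$ | $1/2$ | $1/2$ |
| negated | $2[-+]-f_jf_k$ | $-1/2$ | $-1/2$ | $1/2$ | $-1/2$ |
| similar | $\mathbf 1\{z_j=z_k\}$ | $3/2$ | $0$ | $0$ | $1/2$ |
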